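# Strategyproof Single-Price Reallocation in a Closed-Credit Economy: Logarithmic Rationing in Regular Markets with Whole-Item Entitlements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim et al. proposed an ascending auction that reallocates indivisible items for artificial credits at one common price. Their efficiency guarantee requires that nobody be rationed, and their bound on manipulation is proportional to the probability that an agent moves the price. We give a single-price mechanism in which moving the price is never profitable. Agents have bounded multi-unit demand, hard public budgets, and private, possibly nonlinear, values for credits. When entitlements are whole items, with fractional ones rounded beforehand, the mechanism is individually rational, budget balanced, market clearing, and strategyproof in the sense of stochastic dominance, at every profile. We call a market regular if types are independent, trade is thick, and expected demand has a bounded, nonzero slope near the clearing price. In regular markets with known regularity constants, with high probability all but $O(\log n)$ of the $n$ agents receive their optimal demand, and the outcome is Pareto efficient among them. Without regularity, order $\sqrt n$ exceptions are unavoidable. If fractional entitlements are instead settled at the market price, a variant rations $O(L)$ agents with high probability in regular markets and has a manipulation gain exponentially small in $L$, for $L$ between orders $\log n$ and $n$.

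## I. Introduction

We consider the exchange problem of Kim, Su, Mendoza, Tuck, Maheshwari, and Sastry [1]. Agents hold rights to identical items, such as arrival slots in a time block. After a loss of capacity they trade these rights for credits, which are valuable only because they can be spent later. Each agent may end up buying or selling, no agent may overspend, and all items change hands at a single price.

Four properties are sought: individual rationality (NIR), protection of nontraders (WNN), Pareto efficiency (NPE), and incentive compatibility (NIC). They cannot all hold [1, Thm. 1], [2]. The mechanism of [1] secures the first two. It is NPE when it runs with one subgroup and happens to fill every demand [1, Thm. 3]. With any number of subgroups, the gain from misreporting is at most $Mq$, where $M$ bounds the range of utilities and $q$ is the probability that a misreport changes the price [1, Thm. 4]. Neither $q$ nor the amount of rationing is bounded there. Our aim is to control incentives and rationing in one mechanism.

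**Theoretical difficulties.** The usual route to truthfulness keeps an agent from influencing its own price, by sampling or by rounding. Sampling leaves an imbalance of order $\sqrt n$. More generally, a price that tracks demand must respond to individual reports. Theorem 1 shows that rationing only $k$ agents forces $q\ge 1/(8k)$ in some regular market, so the bound $Mq$ is weak exactly when the allocation is good. It also shows that strategyproof single-price mechanisms have inefficiency of order $\sqrt n$ in the worst case. Any better guarantee needs an assumption on the market.

**Proposed mechanism.** We let agents move the price and make them bear the consequence. The price climbs a ladder with steps of size about $(\log n)/n$. An agent who can decide a step chooses between holding few items at the lower price and holding many at the higher price. The auction counts an *adjusted demand* that makes this choice optimally on the agent's behalf. Two further devices make the incentives exact and the books balance at every profile: fill probabilities computed from the other agents' reports, and small reserves of traders that alternate between odd and even price levels.

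Our main result is Theorem 3. With whole-item entitlements, the mechanism satisfies NIR and WNN and is exactly strategyproof at every profile, so the bound $Mq$ becomes zero. In regular markets with bounded individual demand, with high probability it is NPE apart from $O(\log n)$ agents.

**Scope.** Exact strategyproofness requires rounding the scaled endowments before the auction. If they are integers that exhaust capacity, this changes nothing. Theorem 4 keeps the fractional settlement of [1] unchanged. In regular markets it gives a manipulation gain of at most $M\exp(-\Omega(L))$ with $O(L)$ rationed agents. As in [1], all guarantees concern one block with given predicted-value-to-go functions. Our efficiency results are asymptotic, and we report no simulations. Most proofs are in the appendix.

## II. Related Work

**Double auctions and large exchanges.** McAfee's auction [3] loses at most one trade when traders have unit demand or supply. For multi-unit traders, MUDA [4] obtains a fraction $1-O(m\sqrt{\ln k/k})$ of the gains from trade, where $k$ is the efficient volume and $m$ is the largest order. It uses two prices, fixed roles, and quasilinear utility. Loertscher and Mezzetti [5] obtain asymptotic efficiency under distributional assumptions, without a common per-unit price. Kovalenkov [6], Hashimoto [7], and Andreyanov and Sadzik [8] give incentive compatible approximations to competitive outcomes in large markets. Córdoba and Hammond [9] use a balancing agent and make manipulation rare.

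**Truthfulness at a single price.** Goldberg and Hartline [10] exhibited the tension between truthfulness and a single price for digital goods, and eased it with consensus estimates. Zheng et al. [11] give a truthful single-price exchange with budgets that obtains about half of the optimal liquid welfare in large markets. The closest result is that of Chen and Peng [12], for batch auctions with a liquidity pool. Under an incentive notion that leaves overstatement of quantity possibly profitable, they show that the optimal worst-case loss is of the order of the square root of the volume. The second part of Theorem 1 is an analogue of their lower bound.

The guarantees of [4] and [12] need no distributional assumption, whereas our efficiency guarantee does. To our knowledge, Theorem 3 is the first to combine one price, exact strategyproofness for multi-unit traders, and rationing below the square-root order. It does so with budgets, income effects, and endogenous roles.

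**Borrowed techniques.** Adjusted demand builds the demand reduction of uniform-price auctions [13] into the rules. It is related to the quantity-dependent prices of [8] and to generalized median voting [14]. Serial rationing at a fixed price is from [4]. Testing an agent against the others' reports follows cross-checking [15], and our exponentially weighted score is inspired by smooth sensitivity [16]. We also use dependent rounding [17], and our reserves play the role of the balancing agent in [9].

## III. Model

### A. Preliminaries

Fix a block and omit its index. There are $n\ge2$ agents, listed in a fixed order, and $C$ identical items. Agent $i$ can use at most $N_i\le m$ items. It has a scaled endowment $\bar e_i\in[0,N_i]$ and a credit balance $w_i\ge0$. These data are public, and $\sum_i\bar e_i\le C\le\sum_iN_i$. (If $C>\sum_iN_i$, everyone can be fully served at price zero.)

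An agent that receives $x_i$ items at price $p$ pays $T_i=(x_i-e_i)p$, where $e_i$ is its *entitlement*. We consider two conventions.

- **Fractional settlement:** $e_i=\bar e_i$, as in [1].
- **Whole-item settlement:** the $e_i$ are integers with $\lfloor\bar e_i\rfloor\le e_i\le N_i$ and $\sum_ie_i=C$, chosen without looking at reports.

When $\sum_i\bar e_i=C$, whole-item entitlements can be drawn by a lottery with $\mathbb E e_i=\bar e_i$.

A pair $(x,p)$ is *feasible* if $p\ge0$, $x_i\in\{0,\dots,N_i\}$, $T_i\le w_i$, and $\sum_ix_i\le C$. It *clears the market* if $p>0$ implies $\sum_ix_i=C$. A mechanism maps reports to a lottery over feasible pairs.

### B. Predicted Non-myopic Value

The private type of agent $i$ consists of marginal values $v_i(1)\ge\dots\ge v_i(N_i)\ge0$ and a predicted-value-to-go $J_i:[0,\infty)\to\mathbb R$. We assume that $J_i$ is strictly increasing and belongs to the class $\mathcal J$ of [1]: it is concave, and $zJ'_{i,+}(z)$ is nondecreasing on $(0,\infty)$. Reports are types of the same kind. Write

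$$u_i(x,T)=\sum_{k\le x}v_i(k)+J_i(w_i-T),\qquad U_i(x,p)=u_i\big(x,(x-e_i)p\big),$$

with value $-\infty$ if the payment exceeds $w_i$. The affordable quantities form an initial segment that contains $\lfloor e_i\rfloor$, and $U_i(\cdot,p)$ is concave on it. The *demand* $D_i(p)$ is the largest maximizer of $U_i(\cdot,p)$.

**Definition 1 (Adjusted Demand).** For $p\le p'$, let $d_i(p,p')$ be the largest $x\in\{0,\dots,N_i\}$ such that

$$\max_{y\ge x}U_i(y,p')\ \ge\ \max_{y<x}U_i(y,p),\tag{1}$$

where $\max\emptyset=-\infty$. The agent is *settled* on $(p,p')$ if $D_i(p)=d_i(p,p')=D_i(p')$.

Note that $d_i(p,p)=D_i(p)$. As an example, take $J_i(w)=w$, $e_i=0$, ample credits, and values $(5,1.15)$. This agent demands two items at both $1$ and $1.1$. It prefers one item at price $1$ to two items at price $1.1$, so $d_i(1,1.1)=1$.

**Lemma 1 (Two-Price Menu).** *Let $1\le q\le N_i$. Offer the quantities below $q$ at unit price $p$ and the other quantities at $p'$. An optimal choice is $\max\{D_i(p'),q\}$ at $p'$ if $d_i(p,p')\ge q$, and $\min\{D_i(p),q-1\}$ at $p$ otherwise.*

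*Proof.* The left side of (1) is nonincreasing in $x$ and the right side is nondecreasing. So (1) holds at $q$ exactly when $d_i(p,p')\ge q$. Concavity identifies the best quantity in each part of the menu. ∎

### C. Price Monotonicity of Adjusted Demand

**Proposition 1.** *For every $\delta\ge0$, $d_i(p,p+\delta)$ is nonincreasing in $p$.*

The case $\delta=0$ is [1, Prop. 3].

### D. Regular Markets

**Definition 2 (Regular Market).** Fix constants $m$, $0<a\le1\le b$, and $r,P>0$. A market with given entitlements is *regular* if types are independent and there is $p^\circ\in[r,P-r]$ with the following properties. In (R2) and (R3), $\delta>0$ and all prices range over the *band* $[p^\circ-r,p^\circ+r]$.

- (R1) $\big|\sum_i\mathbb E D_i(p^\circ)-C\big|\le b$.
- (R2) $\sum_i\mathbb E\,[d_i(p,p+\delta)-d_i(p+\delta,p+2\delta)]\ge an\delta-b$.
- (R3) $\sum_i\Pr[i\text{ is not settled on }(p,p+\delta)]\le bn\delta+b$.
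- (R4) $\sum_i\Pr[D_i(p^\circ+r)>e_i]\ge an$ and $\sum_i\Pr[D_i(p^\circ-r)<e_i]\ge an$.

Thus, near the clearing price, expected demand is neither flat nor vertical, and there are many buyers and many sellers. Types need not be identically distributed. Our mechanisms use the constants but know neither $p^\circ$ nor the distributions. The next result shows that familiar bounded-density assumptions imply regularity.

**Proposition 2.** *Suppose the following hold, for positive constants $\lambda,\Lambda,\rho_1,\rho_2,\gamma,b_0$ and $\bar v>\Lambda P$.*

1. *Each $J_i$ is fixed and has slopes in $[\lambda,\Lambda]$.*
2. *The vectors $v_i$ are independent, with densities in $[\rho_1,\rho_2]$ on $\{\bar v\ge v(1)\ge\dots\ge v(N_i)\ge0\}$.*
3. *Expected demand is within $b_0$ of $C$ at some $p^\circ\in[2r,P-r]$.*
4. *At least $\gamma n$ agents have $e_i>0$, and at least $\gamma n$ have $e_i<N_i$ and $w_i\ge P$.*
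5. *Every interval of length $\delta$ in the band contains at most $b_0(1+n\delta)$ of the budget thresholds $w_i/(k-e_i)$, $e_i<k\le N_i$, counted with multiplicity.*

*Then the market is regular, with $a$ and $b$ depending only on these constants and $m,r,P$.*

## IV. Problem Formulation

### A. Normative Properties

**Non-myopic individual rationality.** NIR requires $u_i(x_i,T_i)\ge u_i(\lfloor\bar e_i\rfloor,0)$ for a truthful agent in every realization. This is the baseline of [1], under either convention.

**Weak nontrader neutrality.** WNN requires that an agent with $T_i=0$ keep at least its share of all credits. It follows from $\sum_iT_i\ge0$. The two conditions are equivalent when some nontrader has a positive balance [1, Lemma 1].

**Non-myopic Pareto efficiency.** An *alternative* is a pair $(\tilde x,\tilde T)$ with $\tilde x_i\in\{0,\dots,N_i\}$, $\sum_i\tilde x_i\le C$, and $\tilde T_i\le w_i$. It is an *improvement* if it weakly raises every agent's utility and the total payment, and strictly raises one of them.

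**Definition 3.** An outcome is *$k$-NPE* if there is a set of at most $k$ agents such that no improvement leaves their allocations and payments unchanged. Agent $i$ is *rationed* if $x_i\ne D_i(p)$.

The NPE of [1] is the case $k=0$. The next lemma is a quantitative form of the welfare argument in [1, Thm. 3].

**Lemma 2.** *Suppose a feasible pair allocates all $C$ items and rations at most $k$ agents. Then:*

1. *The outcome is $k$-NPE.*
2. *No improvement raises the total payment by more than $k(\max_iw_i+mp)$.*
3. *If $J_i(w)=w$, $w_i\ge mp$, and $v_i(1)\le\bar v$ for all $i$, the total value of the allocation is within $km\max\{\bar v,p\}$ of the maximum.*

**Non-myopic incentive compatibility.** A mechanism is $\epsilon$-NIC if no misreport raises an agent's expected utility by more than $\epsilon$. The expectation is over the others' types and the mechanism's coins, and NIC means $\epsilon=0$. We use the following stronger notion [18].

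**Definition 4.** A mechanism is *strategyproof* if, for every agent, true type, misreport, and reports of the others, the agent's utility under the truth first-order stochastically dominates its utility under the misreport.

This implies NIC for every prior. It is weaker than truthfulness for each fixed realization of the coins.

### B. An Impossibility Result

Following [1], let $q$ be the supremum, over agents, types, and misreports, of the probability that the misreport changes the price.

**Theorem 1 (Impossibility).**

1. *Let $n$ be even and let $k$ be an integer with $1\le k\le n/32$. Suppose that a market-clearing mechanism with fractional settlement rations at most $k$ agents in expectation in every regular market with $(m,a,b,r,P)=(1,\frac18,1,\frac14,1)$. Then $q\ge1/(8k)$ in one of these markets.*
2. *Let $n=11t$ with $t\ge4$. There is a market with $m=2$ and integer endowments summing to $C$ in which every strategyproof mechanism satisfying NIR and WNN has the following property. At some profile, the least $k$ for which its outcome is $k$-NPE has expectation at least $\lfloor\sqrt t\rfloor/7$.*

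The first part limits what the bound $Mq$ can certify. The second shows that our efficiency guarantee cannot hold at every profile.

## V. Mechanism Design

### A. Proposed Mechanism

Assume whole-item settlement. Given an integer $L\ge1$, set

$$\delta=\frac Ln,\qquad H=\Big\lceil\frac P\delta\Big\rceil,\qquad W=\lceil16bL\rceil,\qquad K=52mW,\qquad\pi=\frac{4K}{an}.$$

We require $\pi\le1/8$, which implies $W\le n$. *Level* $l\in\{0,\dots,H\}$ has price $p_l=l\delta$. *Step* $l\in\{1,\dots,H\}$ leads from $p_{l-1}$ to $p_l$. All demands below are computed from reports.

**1) Group splitting.** Independently of everything else, each agent joins one of four *reserves* $S_0,S_1,B_0,B_1$, each with probability $\pi$. Otherwise it joins the set $A$ of *voters*.

An agent *offers* at $p$ if $D_j(p)<e_j$ and *bids* at $p$ if $D_j(p)>e_j$. Level $l$ is *short of sellers* if fewer than $K$ members of $S_{l\bmod2}$ offer at $p_l$. It is *short of buyers* if fewer than $K$ members of $B_{l\bmod2}$ bid at $p_l$.

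Let $\mathrm{lo}$ be one plus the highest level short of sellers, or $0$ if there is none. Let $\mathrm{hi}$ be the lowest level short of buyers minus one, or $H$ if there is none. Step $l$ is *open* if $\mathrm{lo}<l\le\mathrm{hi}$.

**2) Ascending auction.** Put $d_i^l=d_i(p_{l-1},p_l)$ for $1\le l\le H+1$, where $p_{H+1}=(H+1)\delta$. With the quota $Q=\sum_{j\in A}e_j$, define

$$V^l=\sum_{j\in A}d_j^l-Q,\qquad q_i^l=Q-\sum_{j\in A\setminus\{i\}}d_j^l.$$

Then $V^l=d_i^l-q_i^l$. By Proposition 1, $V^l$ is nonincreasing and $q_i^l$ is nondecreasing in $l$. Let $\ell^*$ be the number of steps with $V^l\ge0$. The final level $\ell$ is the point of $[\mathrm{lo},\mathrm{hi}]$ nearest to $\ell^*$. Equivalently, a clock starts at $\mathrm{lo}$ and takes each open step for which $V^l\ge0$.

Voter $i$ *decides* step $l$ if $1\le q_i^l\le N_i$. Whether it does so depends only on the other voters. A decided step has $|V^l|\le m$.

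**3) Tentative allocation.** If voter $i$ decides an open step, let $s$ be the first one. Its tentative quantity $\hat x_i$ is the choice in Lemma 1 for $(p,p',q)=(p_{s-1},p_s,q_i^s)$.

Otherwise, write $o_j=D_j(p_\ell)-e_j$, with positive and negative parts $o_j^\pm$. Let $\hat x_i$ be the point nearest to $D_i(p_\ell)$ in

$$\Big[e_i-\Big(\sum_{j\ne i}o_j^+-\sum_{j<i}o_j^-\Big)^+,\ \ e_i+\Big(\sum_{j\ne i}o_j^--\sum_{j<i}o_j^+\Big)^+\Big],\tag{2}$$

where the sums range over voters. This is serial rationing. If applied to all voters, it balances their trades and cuts $|\sum_{j\in A}o_j|$ items in total.

**4) Fill probabilities.** Call an agent *marginal* at $l$ unless it is settled on both $(p_{l-1},p_l)$ and $(p_l,p_{l+1})$. For $X\subseteq A$, let $M_X^l$ be the number of members of $X$ that are marginal at $l$, and define

$$Y_X^l=\sum_{j\in X}(d_j^l-e_j),\qquad g_X^l=\sum_{j\in X}(d_j^l-d_j^{l+1}),$$

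$$\sigma_X^l=\frac W{mn}\big(|Y_X^l|-m\big)^++\Big(\min\Big\{\frac{g_X^l}m-2,\ W-M_X^l\Big\}\Big)^+,$$

$$\Phi_X=\sum_{l=1}^H\exp(-\sigma_X^l),\qquad h(X)=(1-\Phi_X)^+.$$

Note that $Y_A^l=V^l$, and that only agents marginal at $l$ contribute to $g_X^l$. The score $\sigma_X^l$ is large if step $l$ is far from clearing the market, or if it is neither nearly empty nor crowded. Voter $i$ has fill probability $h_i=h(A\setminus\{i\})$.

Draw $F\subseteq A$ with $\Pr[i\in F]=h_i$ as follows, starting from $y=(h_i)_{i\in A}$. While $y$ has two fractional coordinates, take the first two and make a mean-zero random move in them that preserves $\sum_iy_i(\hat x_i-e_i)$ and sends one of them to $0$ or $1$. Round a last fractional coordinate, if any, by a coin flip with that bias. Let $F=\{i:y_i=1\}$. The net purchase

$$Z=\sum_{i\in F}(\hat x_i-e_i)$$

is then always within $m$ of $\sum_ih_i(\hat x_i-e_i)$. The lottery does not depend on the tentative quantities of voters with $h_i=0$.

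> **Algorithm 1. Ascending auction with adjusted demands**
>
> 1. Draw the groups and compute $\mathrm{lo}$ and $\mathrm{hi}$. If $\mathrm{lo}>\mathrm{hi}$, return $x=e$ and $p=0$.
> 2. Compute $\ell$, the quantities $\hat x_i$, and the probabilities $h_i$. Draw $F$.
> 3. Give $\hat x_i$ items to each $i\in F$.
> 4. If $Z>0$, the first $Z$ members of $S_{\ell\bmod2}$ that offer at $p_\ell$ sell one item each. If $Z<0$, the first $|Z|$ members of $B_{\ell\bmod2}$ that bid at $p_\ell$ buy one item each.
> 5. Everyone else keeps its entitlement. All trades settle at $p_\ell$.

**5) Fractional settlement.** The variant for $e_i=\bar e_i$ needs no fill probabilities.

> **Algorithm 2. Fractional settlement**
>
> 1. Draw the groups and let $R$ be the union of the reserves. Compute $\ell=\ell^*$ with the quota $Q=C-\sum_{j\in R}\lfloor e_j\rfloor-2mW$.
> 2. A voter that decides no step gets $D_i(p_\ell)$. A voter that decides exactly one step gets its choice from Lemma 1.
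> 3. Each $j\in R$ gets $\lfloor e_j\rfloor$. Let $Z'$ be $C$ minus the number of items assigned so far. The first $Z'$ members of $R$ that bid at $p_\ell$ get one more item. All trades settle at $p_\ell$.
> 4. If some voter decides two or more steps, if $Z'<0$, or if fewer than $Z'$ members of $R$ bid, cancel the auction and return $x_i=\lfloor e_i\rfloor$ and $p=0$.

### B. Theoretical Analysis

**1) Feasibility and market clearance.** The reserves can absorb the voters' imbalance with certainty, whatever is reported.

**Theorem 2.** *Under whole-item settlement, for all reports and all realizations of its coins, Algorithm 1 has $|Z|\le K$ and returns a feasible pair with $\sum_ix_i=C$.*

**2) Individual rationality, nontrader protection, incentives, and efficiency.** Below, $c_0,c_1,c,c'$ are positive constants that depend only on $(m,a,b,r,P)$.

**Theorem 3 (Main Result).** *Consider Algorithm 1 under whole-item settlement.*

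1. ***At every profile.*** *The mechanism is strategyproof, satisfies NIR, and has $\sum_iT_i=0$. In particular it satisfies WNN, and it satisfies NIC for every prior.*
2. ***In regular markets.*** *If $c_1\ln n\le L\le c_0n$ and reports are truthful, then with probability at least $1-\exp(-cL)$ the outcome rations at most $c'L$ agents and is $c'L$-NPE.*

*For large $n$ and $L=\lceil c_1\ln n\rceil$, the number of rationed agents in a regular market is $O(\log n)$, both with probability $1-n^{-2}$ and in expectation.*

The incentive guarantee survives even if the regularity constants are misspecified. In the quasilinear setting of Lemma 2(3), with $\bar v$ constant, the welfare loss in a regular market is $O(\log n)$ with the same probability.

**3) Approximate incentive compatibility under fractional settlement.** Let

$$\Gamma_i=\sum_{k\le N_i}v_i(k)+J_i\Big(\sum_jw_j\Big)-J_i(0).$$

This is at most the constant $M$ of [1, Thm. 4].

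**Theorem 4.** *Under fractional settlement, Algorithm 2 is feasible, clears the market, and satisfies NIR and WNN at every profile. If the market is regular and $c_1\ln n\le L\le c_0n$, then:*

1. *With probability at least $1-\exp(-cL)$, the truthful outcome rations at most $c'L$ agents and is $c'L$-NPE.*
2. *For every true type, agent $i$ gains at most $\Gamma_i\exp(-cL)$ in expectation by misreporting.*

Hence Algorithm 2 is $M\exp(-cL)$-NIC in regular markets, with the settlement rule of [1]. At the same order of rationing, Theorem 1 shows that the bound $Mq$ cannot in general be smaller than order $M/L$.

## VI. Conclusion

A common price can respond to individual reports without inviting manipulation, provided that an agent who moves it must hold the quantity that moved it. With whole-item entitlements, this gives exact strategyproofness at every profile and logarithmic rationing in regular markets. We do not know whether the logarithm can be removed, or whether exact strategyproofness is compatible with the same efficiency under fractional settlement. Our constants would need substantial improvement for markets the size of a single airport.

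## Appendix

### A. Proof of Proposition 1

Drop the index $i$. Let $\tilde p=p+\Delta$ with $\Delta>0$, and suppose $d(\tilde p,\tilde p+\delta)\ge x\ge1$. Then some $y\ge x$, affordable at $\tilde p+\delta$, satisfies $U(y,\tilde p+\delta)\ge U(y',\tilde p)$ for all $y'<x$. We show that $U(y,p+\delta)\ge U(y',p)$ for each such $y'$.

Put $z=y-e$ and $z'=y'-e$, so $z>z'$. Let

$$\alpha=w-z'p,\qquad\beta=w-z(p+\delta),$$

and define $\tilde\alpha,\tilde\beta$ in the same way with $\tilde p$. All four balances are nonnegative, because $y$ is affordable at $\tilde p+\delta$. The value of the items $y'+1,\dots,y$ is nonnegative and at least $J(\tilde\alpha)-J(\tilde\beta)$. If $\alpha\le\beta$, we are done. Otherwise it suffices to prove

$$J(\alpha)-J(\beta)\le J(\tilde\alpha)-J(\tilde\beta).\tag{3}$$

If $z\ge0$, then $\tilde\beta\le\beta$ and $\tilde\alpha-\tilde\beta=\alpha-\beta+(z-z')\Delta>\alpha-\beta$. So (3) follows from concavity and monotonicity.

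If $z<0$, put $s=-z$ and $s'=-z'>s$. Here $\beta>0$, since $\beta=0$ would force $w=p=0$ and hence $\alpha=0$. Let $\mu=\tilde\beta/\beta=1+s\Delta/\beta$. From

$$s'\beta-s\alpha=(s'-s)w+ss'\delta\ge0$$

we obtain $\tilde\alpha=\alpha+s'\Delta\ge\mu\alpha$. Since $J\in\mathcal J$ and $\mu\ge1$,

$$J(\tilde\alpha)-J(\tilde\beta)\ge J(\mu\alpha)-J(\mu\beta)=\int_\beta^\alpha\mu J_+'(\mu t)\,dt\ge\int_\beta^\alpha J_+'(t)\,dt.$$

This is (3). ∎

### B. Proof of Proposition 2

Condition (R1) is assumed.

**(R3).** Apart from at most $b_0(1+n\delta)$ agents, each agent has the same affordable quantities at $p$ and $p+\delta$. For such an agent, each $U_i(y,\cdot)$ changes by at most $\Lambda m\delta$ between the two prices.

Suppose $|U_i(k,p)-U_i(k-1,p)|>2\Lambda m\delta$ for every affordable $k\ge1$. By concavity, $D_i(p)$ at either price is then strictly better than any other quantity at either price. So the agent is settled. Each of these at most $m$ inequalities fails only if $v_i(k)$ lies in a fixed interval of length $4\Lambda m\delta$. This has probability $O(\delta)$.

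**(R2).** Take an agent with $e_i<N_i$ and $w_i\ge P$. Let $k=\lfloor e_i\rfloor+1$ and $z=k-e_i\in(0,1]$, and define

$$G(p)=J_i\big(w_i+(1-z)p\big)-J_i\big(w_i-z(p+\delta)\big).$$

The slope bounds give $\lambda r\le G(p)$, $G(p+\delta)\le\Lambda P$, and $G(p+\delta)-G(p)\ge\lambda\delta$.

Consider the event that $G(p)\le v_i(k)<G(p+\delta)$, all earlier values exceed $\Lambda P$, and all later values are below $\lambda r$. It has probability $\Omega(\delta)$. On this event,

$$U_i(k,p)\ge U_i(k,p+\delta)\ge U_i(k-1,p),$$

so concavity gives $d_i(p,p+\delta)\ge k$. The later items are not worth their cost, so

$$\max_{y\ge k}U_i(y,p+2\delta)=U_i(k,p+2\delta)<U_i(k-1,p+\delta).$$

Hence $d_i(p+\delta,p+2\delta)<k$. There are at least $\gamma n$ such agents, and every term in (R2) is nonnegative by Proposition 1.

**(R4).** Each of these agents bids at $p^\circ+r$ when $v_i(k)\ge\Lambda P$. An agent with $e_i>0$ offers at $p^\circ-r\ge r$ when $v_i(1)<\lambda r$. Both events have probability bounded below by a positive constant. ∎

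### C. Proof of Lemma 2

Suppose that an agent who is not rationed weakly prefers $(\tilde x_i,\tilde T_i)$ to its outcome. Then

$$\tilde T_i\le p(\tilde x_i-e_i).\tag{4}$$

Otherwise, obtaining $\tilde x_i$ at price $p$ would be affordable and strictly better than the alternative, contradicting the optimality of $x_i$. The inequality is strict if the preference is strict.

If the rationed agents' outcomes are unchanged, they satisfy (4) with equality. Summing gives

$$\sum_i\tilde T_i\le p\Big(C-\sum_ie_i\Big)=\sum_iT_i,$$

strictly if any agent gains. This proves the first claim.

For an arbitrary improvement, a rationed agent satisfies $\tilde T_i\le w_i\le p(\tilde x_i-e_i)+w_i+mp$. Summing again proves the second claim.

For the third, $D_i(p)$ maximizes $\sum_{j\le x}v_i(j)-px$ over all quantities. Each rationed agent falls short of this maximum by at most $m\max\{\bar v,p\}$. Sum over the agents and use $\sum_i\tilde x_i\le C=\sum_ix_i$. ∎

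### D. Proof of Theorem 1

**Part 1.** Let $N_i=1$, $\bar e_i=\frac12$, $w_i=2$, $J_i(w)=w$, and $C=n/2$. Put $\tau=4k\le n/8$. In market $j\in\{0,\dots,\tau\}$, the first $n-\tau$ values are independent and uniform on $[0,1]$, the next $j$ values equal $2$, and the rest equal $0$.

Expected demand equals $C$ at a price in $[\frac37,\frac47]$. In the band, $d_i(p,p+\delta)=1$ exactly when $v_i\ge p+\delta/2$. So all these markets are regular with the stated constants.

Couple the markets by using the same uniform values and the same coins. Suppose markets $0$ and $\tau$ have the same price $p$.

- If $0<p\le2$, both allocate $C$ items while their total demands differ by $\tau$. So at least $\tau$ agents are rationed in the two markets together.
- If $p=0$ or $p>2$, at least $n/2$ agents are rationed in each.

By Markov's inequality, the two prices agree with probability at most $2k/\tau=\frac12$. Hence two consecutive markets have different prices with probability at least $1/(2\tau)$. They differ in one agent's type, so $q\ge1/(8k)$.

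**Part 2.** Let $\tau=\lfloor\sqrt t\rfloor\le t/2$, $\varepsilon=4^{-\tau-1}$, $J_i(w)=w$, $w_i=2$, and $C=4t$. There are $2t$ sellers with $e_i=N_i=2$. A *low* seller has values $(0,0)$ and a *high* seller has values $(1,0)$. The buyers have $e_i=0$ and $N_i=1$. Of these, $3t$ are *strong*, with value $2$, and $6t$ are *weak*, with value $\varepsilon$.

Let $\Psi$ be the least $k$ for which the outcome is $k$-NPE, and suppose $\mathbb E\Psi\le\kappa$ at every profile. Note that $\Psi$ is at least the size of any family of disjoint pairs with a mutually profitable trade. At least $2t$ weak buyers are always unserved. They are nontraders with positive balances, so WNN gives $\sum_iT_i\ge0$. We make three observations.

(i) Call a seller *idle* if it keeps both items. Its second item is worthless to it, so it can trade with an unserved weak buyer. Hence $\Psi$ is at least the number of idle sellers.

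(ii) Suppose there are $t-\tau$ high sellers and $p>\varepsilon$. No weak buyer buys, by NIR, and all items are allocated, because $\sum_iT_i\ge0$. The sellers therefore hold at least $t$ items, of which at least $\tau$ are worthless to them. Thus $\Psi\ge\tau/2$, and so $\Pr[p>\varepsilon]\le2\kappa/\tau$.

(iii) Suppose there are $t+\tau$ high sellers and $p<\frac12$. By NIR every high seller keeps an item, so at least $\tau$ strong buyers are unserved. Each can buy from a different high seller for $\frac32$ credits. Thus $\Psi\ge\tau$, and so $\Pr[p<\frac12]\le\kappa/\tau$.

Order the sellers uniformly at random. Let $\Pr_j$ refer to the profile in which the first $j$ are high, with the order included in the randomness. The utility of a low seller is its balance plus its revenue. Its revenue is at most $2p$, and is at least $p$ unless it is idle. Strategyproofness for the $j$th seller, with true type low, gives for every $s>0$

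$$\Pr\nolimits_{j-1}[p\ge s/2]\ge\Pr\nolimits_j[p\ge s]-\Pr\nolimits_j[\text{the $j$th seller is idle}].$$

Given the set of high sellers, the $j$th seller is uniform in that set. By (i), the last probability is at most $\kappa/j\le2\kappa/t$ for $j>t-\tau$.

Apply the inequality $2\tau$ times, starting from $j=t+\tau$ and $s=\frac12$. Since $2^{-2\tau-1}>\varepsilon$, (ii) and (iii) yield

$$\frac{2\kappa}\tau\ge1-\frac\kappa\tau-\frac{4\tau\kappa}t.$$

As $\tau^2\le t$, this implies $\kappa\ge\tau/7$. ∎

### E. Proof of Theorem 2

Fix the reports and the groups. We may assume $\mathrm{lo}\le\mathrm{hi}$.

**Lemma 3.** *If $h_i>0$, voter $i$ decides at most one step, open or not. If it decides step $s$, then $\ell^*=s$ when $d_i^s\ge q_i^s$, and $\ell^*=s-1$ otherwise.*

*Proof.* Suppose $i$ decides two steps. By monotonicity of $q_i^l$, it decides two consecutive steps $s$ and $s+1$. For $X=A\setminus\{i\}$ we then have

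$$|Y_X^s|=|e_i-q_i^s|\le m,\qquad g_X^s=q_i^{s+1}-q_i^s<m.$$

So $\sigma_X^s=0$, which gives $\Phi_X\ge1$ and $h_i=0$.

If $s$ is the only step that $i$ decides, then $q_i^l\le0$ for earlier steps and $q_i^l>N_i$ for later steps. Thus $V^l\ge0$ before $s$ and $V^l<0$ after $s$. ∎

**Lemma 4.** $\sum_{i\in A}|h_i-h(A)|\le48W$.

*Proof.* Fix a step $l$ and remove one voter $i$ from $A$. The first term of the score changes by at most $W/n\le1$. The second term changes by at most $1$. It does not change at all unless $i$ is marginal at $l$ and $M_A^l\le W$, because if $M_A^l>W$ it is zero both before and after the removal. Therefore

$$|\sigma^l_{A\setminus\{i\}}-\sigma_A^l|\le2,\qquad\sum_{i\in A}|\sigma^l_{A\setminus\{i\}}-\sigma_A^l|\le2W.$$

Use $|\exp(t)-1|\le3.2|t|$ for $|t|\le2$, and sum over $l$. This gives

$$\exp(-2)\,\Phi_A\le\Phi_{A\setminus\{i\}}\le\exp(2)\,\Phi_A,\qquad\sum_{i\in A}|\Phi_{A\setminus\{i\}}-\Phi_A|\le6.4\,W\Phi_A.\tag{5}$$

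If $\Phi_A\ge\exp(2)$, then $h(A)$ and all $h_i$ vanish. Otherwise the sum in the lemma is at most $6.4\exp(2)W<48W$. ∎

**Lemma 5.** *Suppose $h(A)>0$ and some voter decides an open step. Then*

$$\Big|\sum_{i\in A}o_i\Big|\le mW,\qquad\sum_{i\in A}|\hat x_i-D_i(p_\ell)|\le2mW.$$

*Proof.* Since $\Phi_A<1$, every score $\sigma_A^l$ is positive. So every step with $|V^l|\le m$ has $g_A^l>2m$ and $M_A^l<W$. Two such steps $s<s'$ would give $g_A^s\le V^s-V^{s'}\le2m$, a contradiction. Hence there is exactly one such step $s$, and it is the only step decided by anyone.

Earlier steps have $V^l>m$ and later steps have $V^l<-m$. Since $s$ is open, $\ell=\ell^*\in\{s-1,s\}$. A voter that is not marginal at $s$ has $D_i(p_\ell)=d_i^s$. Therefore

$$\Big|\sum_{i\in A}o_i\Big|\le|V^s|+m(W-1)\le mW.$$

If such a voter decides $s$, Lemma 1 gives it exactly $D_i(p_\ell)$. The marginal voters that decide $s$ differ from their demands by at most $mW$ in total. The voters that do not decide $s$ are cut by at most $|\sum_io_i|\le mW$ in total. ∎

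If no voter decides an open step, the tentative trades balance exactly. Together with Lemma 5, this shows in all cases that

$$h(A)\,\Big|\sum_{i\in A}(\hat x_i-e_i)\Big|\le3mW.$$

By Lemma 4 and the rounding guarantee,

$$|Z|\le3mW+48mW+m\le K.$$

Level $\ell$ is short of neither sellers nor buyers, so line 4 of Algorithm 1 can be carried out. Hence $\sum_ix_i=\sum_ie_i=C$.

It remains to check domains and budgets. Every trading reserve agent and every serially rationed voter receives a quantity between $e_i$ and its reported demand at $p_\ell$, which is affordable. Any other voter in $F$ has $h_i>0$. By Lemma 3, $p_\ell$ is the price attached to its choice in Lemma 1, and that choice is affordable. ∎

### F. Proof of Theorem 3

**Part 1.** Theorem 2 gives $\sum_iT_i=0$, and hence WNN. The groups are independent of reports, and stochastic dominance is preserved under mixtures. We may therefore fix the groups and the other agents' reports. Not trading gives utility $u_i(e_i,0)\ge u_i(\lfloor\bar e_i\rfloor,0)$.

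*Voters.* Voter $i$ cannot affect $\mathrm{lo}$, $\mathrm{hi}$, $h_i$, or the numbers $q_i^l$. If $\mathrm{lo}>\mathrm{hi}$ or $h_i=0$, it never trades. Otherwise Lemma 3 leaves two cases.

- It decides no open step. Then $\ell$ and the interval (2) do not depend on its report. By concavity, a truthful report selects its best quantity in that interval at $p_\ell$.
- It decides exactly one step $s$, which is open. Every report then leads to an option in the two-price menu $(p_{s-1},p_s,q_i^s)$. By Lemmas 1 and 3, a truthful report selects the best option.

In both cases the voter receives an option from a fixed menu with the fixed probability $h_i$, and otherwise does not trade. The menu contains the option of not trading. This proves strategyproofness and NIR for voters.

*Reserve sellers.* A truthful member $j$ of $S_0$ or $S_1$ sells an item only if it offers at the final price. By concavity, it is then at least as well off as without trade. This proves NIR.

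Consider a misreport. Given the reports and the groups, the final level is deterministic. If $j$ never sells under the misreport, it gains nothing. So suppose it sells with positive probability, at level $\ell$. If it does not truly offer at $p_\ell$, selling is no better than not trading, and the truth again dominates.

In the remaining case, $j$ offers at $p_\ell$ under both reports, and hence at every higher level. Its reserve has the parity of $\ell$, so it has no influence on whether level $\ell-1$ is short of sellers. Thus the two reports agree on which levels $l\ge\ell-1$ are short of sellers. Under the misreport $\mathrm{lo}\le\ell$. Consequently, either $\mathrm{lo}=\ell$ under both reports, or $\mathrm{lo}\le\ell-1$ under both.

The quantities $\mathrm{hi}$, $\ell^*$, and $h_i$ do not depend on $j$. We claim that the final level, and $\hat x_i$ for every voter with $h_i>0$, are the same under the two reports. This is immediate if $\mathrm{lo}=\ell$ under both.

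Otherwise, $\ell>\mathrm{lo}$ under the misreport implies $\ell=\min\{\ell^*,\mathrm{hi}\}$, which is then also the truthful final level. By Lemma 3, a voter with $h_i>0$ can decide only step $\ell^*$ or step $\ell^*+1$. Both exceed $\mathrm{lo}$ under either report, so whether they are open is unchanged. This proves the claim.

The law of $Z$ is therefore the same under the two reports, and so is the position of $j$ among the members of its reserve that offer at $p_\ell$. The misreport gives exactly the truthful lottery.

*Reserve buyers.* Reverse the order of the levels in this argument. A buyer that bids at $p_\ell$ under both reports bids at all lower levels, and it has no influence on level $\ell+1$. So either $\mathrm{hi}=\ell$ under both reports, or $\mathrm{hi}\ge\ell+1$ under both. In the latter case $\ell=\max\{\ell^*,\mathrm{lo}\}$ under both, and $\ell^*+1\le\mathrm{hi}$ under both. The rest is identical.

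**Part 2.** We take $c_0$ small and $c_1$ large, and let $c$ decrease from line to line. In particular, $\delta\le r/4$ and $\pi\le1/8$.

Choose a step $l^\circ$ with $p_{l^\circ-1}\le p^\circ\le p_{l^\circ}$. Put

$$t=\Big\lfloor\frac r{2\delta}\Big\rfloor\ge\frac r{4\delta},\qquad\eta=\frac{ar}{64}.$$

Call a step $l$ *near* if $|l-l^\circ|\le t$. For a near step, $[p_{l-1},p_{l+1}]$ lies in the band. Call a profile, together with the groups, *good* if the following hold.

- (G1) Each reserve has at most $8K/a$ members. At least $K$ members of each of $S_0,S_1$ offer at $p^\circ-r$. At least $K$ members of each of $B_0,B_1$ bid at $p^\circ+r$.
- (G2) Every near step has $g_A^l\ge aL/8$ and $M_A^l\le W/2$.
- (G3) $\big|\sum_{j\in A}D_j(p^\circ)-C\big|\le\eta n/2$.

**Lemma 6.** *In a regular market, with probability at least $1-\exp(-cL)$, the profile is good and remains good after any change of one agent's type.*

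*Proof.* Each quantity in (G1)–(G3) is a sum of independent variables in $[0,m]$. For $g_A^l$ this uses Proposition 1. Changing one type changes each sum by at most $m$.

A reserve has expected size $4K/a$. By (R4), each expected number of offers or bids in (G1) is at least $4K$. By (R2) and (R3), every near step has

$$\mathbb Eg_A^l\ge\tfrac12(aL-b)\ge\frac{aL}4,\qquad\mathbb EM_A^l\le2(bL+b)\le\frac W4.$$

By the multiplicative Chernoff bounds, each inequality in (G1) and (G2) holds with a margin of $m$, except with probability $\exp(-cL)$.

By (R1), the mean of the sum in (G3) is within $b+4\pi mn=O(L)\le\eta n/4$ of $C$. Hoeffding's inequality gives (G3) with the same margin, except with probability $2\exp(-cn)$. There are $O(n)$ inequalities and $L\ge c_1\ln n$, so a union bound completes the proof. ∎

**Lemma 7.** *At a good profile, with the quota of either algorithm:*

1. *Every step that is not near has $|V^l|\ge\eta n$, and step $\ell^*$ is near.*
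2. *$\big|\sum_{j\in A}D_j(p_{\ell^*})-Q\big|\le mW$.*
3. *At most one step has $|V^l|\le m$.*

*Proof.* By (G1), both quotas are within $O(L)$ of $C$. A voter that is not marginal at $l^\circ$ has $d_j^{l^\circ}=D_j(p^\circ)$. So (G2) and (G3) give

$$|V^{l^\circ}|\le\eta n/2+O(L)\le\eta n.$$

Over $t$ consecutive near steps, $V$ falls by at least $taL/8\ge2\eta n$. Hence $V^{l^\circ-t}\ge\eta n$ and $V^{l^\circ+t}\le-\eta n$. Monotonicity proves the first claim.

Since $V^{\ell^*}\ge0>V^{\ell^*+1}$, we have $0\le V^{\ell^*}<g_A^{\ell^*}\le mW/2$. Replacing $d_j^{\ell^*}$ by $D_j(p_{\ell^*})$ affects at most $W/2$ voters. This proves the second claim.

A step with $|V^l|\le m<\eta n$ is near, so it has $g_A^l\ge aL/8>2m$. Every later step then has $V<-m$. This proves the third claim. ∎

Now fix a good profile. By Lemma 7, $p_{\ell^*}$ lies in the band. By (G1) and monotonicity of demand, no level at or above $\ell^*$ is short of sellers, and no level at or below $\ell^*$ is short of buyers. Thus $\ell=\ell^*$.

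The scores satisfy

$$\sigma_A^l\ge\min\Big\{\frac{aL}{8m}-2,\ \frac W2\Big\}\quad\text{for near steps},\qquad\sigma_A^l\ge\frac{W(\eta n-m)}{mn}\quad\text{for all others}.$$

Both bounds are at least $cL$. Hence $\Phi_A\le H\exp(-cL)<1$ and $h(A)>0$. By (5),

$$\Pr[F\ne A]\le\sum_{i\in A}\Phi_{A\setminus\{i\}}\le nH\exp(2-cL).$$

Since $H=O(n)$ and $L\ge c_1\ln n$, this is at most $\exp(-cL)$ after decreasing $c$.

Suppose $F=A$. If some voter decides an open step, Lemma 5 shows that at most $2mW$ voters are rationed. Otherwise all voters are served by serial rationing, and Lemma 7(2) shows that at most $mW$ are rationed. The reserves have at most $32K/a$ members in total. Thus $O(L)$ agents are rationed, and Lemma 2 shows that the outcome is $O(L)$-NPE.

Finally, enlarge $c_1$ so that $cc_1\ge2$. For $L=\lceil c_1\ln n\rceil$, the failure probability is then at most $n^{-2}$, which also gives the bound in expectation. ∎

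### G. Proof of Theorem 4

**Every profile.** A cancelled auction gives every agent exactly its baseline and makes no payments. Suppose the auction is not cancelled. Then all $C$ items are allocated, and

$$\sum_iT_i=p_\ell\Big(C-\sum_i\bar e_i\Big)\ge0.$$

This gives market clearance and WNN.

A voter that decides no step cannot affect the price, and it receives its reported demand. If a voter decides exactly one step, the last paragraph of the proof of Lemma 3 shows that $p_\ell$ is the price attached to its choice in Lemma 1.

A member $j$ of $R$ affects neither $\ell$ nor $Z'$. If fewer than $Z'$ earlier members bid, it chooses between $\lfloor e_j\rfloor$ and $\lfloor e_j\rfloor+1$ by bidding or not. Otherwise it receives $\lfloor e_j\rfloor$. By concavity, bidding truthfully is optimal.

So, whenever the auction is not cancelled, each agent receives an option that is best for its report in a menu determined by the others. The menu contains $\lfloor\bar e_i\rfloor$ items with a nonpositive payment. This proves budget feasibility and NIR.

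**Good profiles.** By Lemma 7(3), at most one step $s$ is decided by anyone. If there is such a step, it is near and $\ell\in\{s-1,s\}$. As in Lemma 5, only voters marginal at $s$ can then differ from their demands. In every case at most $W/2$ voters are rationed.

By Lemma 7(2), the voters' total allocation is within $2mW$ of $Q$. Hence $0\le Z'\le4mW\le K$. By (G1), at least $K$ members of $R$ bid at $p_\ell$. So the auction is not cancelled, and it rations at most $W/2+32K/a=O(L)$ agents. Lemmas 6 and 2 give the first claim.

**Incentives.** Fix agent $i$, its true type, and a misreport. Draw an auxiliary type for $i$ from its prior, independently of everything else, and apply Lemma 6. With probability at least $1-\exp(-cL)$ over the others' types and the groups, the profile is good under every report of $i$. On this event neither report cancels the auction, and the truth selects the best option from the agent's menu.

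Under any report, final balances are nonnegative and sum to at most $\sum_jw_j$. The agent's utility therefore lies in an interval of length $\Gamma_i$. Its expected gain from misreporting is at most $\Gamma_i\exp(-cL)$. ∎
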